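# On the Impossibility of Tractable Models of Ability in Human Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced data are commonly aggregated by fitting a probabilistic model that has parameters for every question and every worker. Shah and Zhou showed that the resulting objective cannot be convex in its natural parameters if the model includes spammers. They suggested that removing spammers could make room for convex models. It is natural to ask which models can be fitted efficiently at all. We answer this question for binary-choice tasks, for maximum likelihood and every other regular proper loss, and for compact parameter spaces of any dimension. The objective has a convex reformulation if and only if questions and workers lie on one-dimensional scales and the model obeys an explicit total-positivity inequality. Such models can be fitted to any fixed accuracy by one minimum cut. Every other model is NP-hard to fit, even approximately. The same criterion governs the marginal likelihood targeted by EM. In particular, a tractable model can represent the bias of a worker, but it cannot represent one worker being more accurate than another on both answers, whether or not it includes spammers.

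## Introduction

Workers on crowdsourcing platforms differ widely in quality, and aggregation methods try to learn whom to trust. The usual approach posits a model for the responses and maximizes its likelihood (Dawid and Skene 1979; Whitehill et al. 2009; Zhou et al. 2012). The optimization is typically carried out by local methods such as Expectation-Maximization (EM). Guarantees exist for data drawn from particular models (Gao and Zhou 2013; Zhang et al. 2014), and global optima can be found for identical workers (Das Sarma, Parameswaran, and Widom 2015).

Shah and Zhou (2015) asked whether a better-designed model could make inference convex. They proved that two mild axioms, one of which requires a parameter value for spammers, rule out joint convexity in a scalar answer and a scalar ability. They also exhibited a convex objective without spammers. Three hopes survive their result. A non-convex objective might become convex in a larger space. It might be easy to minimize for another reason. Or a platform might deter spammers and then use a tractable model of the remaining differences in ability.

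In this paper we determine all tractable models, and find that each hope fails for consistent objectives that represent ability. We begin with parameter spaces that have no order and no prescribed dimension. We show that, unless P = NP, tractability forces each question and each worker to be described by one number. The worker's number acts as a threshold: raising it makes the response "1" less likely on every question. One further inequality is then necessary and sufficient.

The closest general result is the dichotomy of Thapper and Živný (2016) for rational costs on finite domains. It characterizes tractability by exactness of a linear relaxation (see also Kolmogorov, Thapper, and Živný 2015). On finite domains, optimal approximation is also understood through Raghavendra (2008) and the recently announced proof of the Unique Games Conjecture (OpenAI 2026). These results do not describe which statistical models are tractable, and our proofs do not use them. Hardness is known for individual continuous problems, such as rank-one approximation with missing data (Gillis and Glineur 2011). The algorithms for our tractable class are known tools of submodular optimization. Our contribution is the proof that no other model is tractable.

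## Problem Setting

Each question $j$ has a parameter $x_j\in X$, which may encode its answer, difficulty or topic. Each worker $i$ has a parameter $w_i\in W$. The spaces $X$ and $W$ are nonempty compact metric spaces with finitely many connected components. Examples are finite sets, boxes of any dimension, and their products.

The responses form a matrix $Y$, with $Y_{i,j}\in\{0,1\}$ if worker $i$ answered question $j$ and $Y_{i,j}=\infty$ otherwise. There are $n$ responses, with at least one in each row and column. Given an objective function $L$, inference solves
$$
\operatorname{opt}(Y)=\min_{\boldsymbol x,\boldsymbol w}\ \frac1n\sum_{(i,j):Y_{i,j}\ne\infty}L(x_j,w_i;Y_{i,j}).\tag{1}
$$
The function $L$ is fixed and $Y$ is the input.

A *convex reformulation* of $L$ consists of convex subsets $\tilde X,\tilde W$ of real vector spaces and jointly convex functions $\tilde L(\cdot,\cdot;y)$ on $\tilde X\times\tilde W$, such that the corresponding program (1) has infimum $\operatorname{opt}(Y)$ for every $Y$. This includes changes of the question and worker variables, and exact lifts to spaces of any dimension, finite or infinite.

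## Axiomatization of Objective Function

We require that the objective fit a model of the responses, and that it do so consistently.

**Axiom 1 (Predicting responses).** *There is a continuous function $P:X\times W\to(0,1)$ such that $L(x,w;y)=\ell_y(P(x,w))$, where $\ell_0,\ell_1$ are twice continuously differentiable on $(0,1)$.*

Here $P(x,w)$ is the modelled probability of the response "1".

**Axiom 2 (Consistency).** *For every $r\in(0,1)$, the expected loss $g_r(p)=r\ell_1(p)+(1-r)\ell_0(p)$ is minimized at $p=r$, and $g_r''(r)>0$.*

Thus $\ell$ is a proper scoring rule (Shuford, Albert, and Massengill 1966). Maximum likelihood and least squares both qualify. With $\omega=\ell_0'-\ell_1'$, Axiom 2 gives $\omega>0$ and
$$
\ell_0'(p)=p\,\omega(p),\qquad \ell_1'(p)=-(1-p)\,\omega(p),\qquad g_r'(p)=(p-r)\,\omega(p).\tag{2}
$$
Neither axiom mentions spammers or abilities. Both are assumed from now on.

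## Impossibility of Tractability

The criterion consists of two properties.

**P1 (One-dimensional scales).** *There are continuous maps $s:X\to\mathbb R$ and $t:W\to\mathbb R$ such that $P(x,w)=F(s(x),t(w))$. On $s(X)\times t(W)$, the function $F$ is strictly increasing in its first argument and strictly decreasing in its second.*

One may read $s$ as the evidence for "1" and $t$ as the worker's threshold. Property P1 is a strict form of the double monotonicity of Mokken (1971).

**P2 (Total positivity).** *On these scales, for all $s<s'$, $t<t'$ and $y\in\{0,1\}$,*
$$
\ell_y(F(s,t))+\ell_y(F(s',t'))\le \ell_y(F(s,t'))+\ell_y(F(s',t)).
$$

For maximum likelihood, P2 says that all $2\times2$ minors of $F$ and of $1-F$ are nonnegative. No search is needed to find the scales. If P1 holds, it holds with $s=P(\cdot,w_0)$ and $t=-P(x_0,\cdot)$ for arbitrary $x_0,w_0$.

**Theorem 1.** *The objective $L$ has a convex reformulation if and only if P1 and P2 hold. If they do not both hold, there is an $\epsilon>0$ for which approximating $\operatorname{opt}(Y)$ to within $\epsilon$ is NP-hard.*

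The first statement needs no complexity assumption. Unless P = NP, the second rules out all polynomial-time methods, convex or otherwise. The theorem has the following consequence for the design of models.

**Corollary 2.** *The objective has no convex reformulation and is NP-hard to approximate in each of these cases.*

*(a) There are $x,x',w,w'$ with $P(x,w)>P(x,w')$ and $P(x',w)\le P(x',w')$.*

*(b) The model contains a spammer, that is, a worker $w$ with $P(\cdot,w)$ constant, and also a worker who is not a spammer.*

Case (a) occurs as soon as one worker is more accurate than another on a question with answer "1", and at least as accurate on a question with answer "0".

## Some Examples of Existing Models

We use maximum likelihood unless stated otherwise, and write $\sigma$ for the logistic function.

**Example 1 (Dawid–Skene and GLAD models).**

*Model:* A worker answers correctly with probability $w\in W\subset(0,1)$. In GLAD (Whitehill et al. 2009) this probability is $\sigma(\beta w)$, where $w$ is real and $\beta>0$ belongs to the question.

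*Properties:* Any two distinct abilities give case (a) of Corollary 2. Hardness thus persists even if all accuracies lie in $[0.90,0.91]$. Relaxing the answers linearly to $[0,1]$, as in Shah and Zhou (2015), does not change the optimum.

**Example 2 (Two-coin model).**

*Model:* Here $X=\{0,1\}$, and $W$ is a set of pairs $(a,b)$ of false and true positive rates. At least one pair has $a<b$.

*Properties:* P1 holds exactly when $a<b$ throughout and $W$ is the graph of a strictly increasing function of $a$. P2 then asks that $b/a$ and $(1-b)/(1-a)$ be non-increasing in $a$. The model is therefore tractable when all workers share one strictly concave ROC curve. It is hard whenever $W$ has an interior point.

**Example 3 (Additive noise and minimax entropy models).**

*Model:* The Gaussian additive noise model has $P=\Phi((x-\frac12)w)$ with $x\in[0,1]$. The binary minimax entropy model (Zhou et al. 2012) has $P=\sigma(\beta+w_z)$, where $z$ is the answer, $\beta$ belongs to the question, and $(w_0,w_1)$ ranges over a box.

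*Properties:* In the first model, distinct workers agree at $x=\frac12$ and differ at $x=1$. In the second, two workers can share $w_0$ and differ in $w_1$. Both fall under case (a).

**Example 4 (Rasch model).**

*Model:* Let $X,W$ be nondegenerate intervals and $P=\sigma(x-w)$ (Rasch 1960).

*Properties:* P1 holds, and P2 reduces to convexity of both functions $\ell_y\circ\sigma$ on $X-W$. Maximum likelihood is always tractable. Differentiating twice shows that least squares meets the criterion exactly when all probabilities lie in $[\frac13,\frac23]$. With a lapse rate $\gamma\in(0,\frac12)$, so that $P=\gamma+(1-2\gamma)\sigma(x-w)$, maximum likelihood meets it exactly when
$$
\max_{x,w}|x-w|\le\tfrac12\log\frac{1-\gamma}{\gamma}.
$$
Beyond either threshold the problem is NP-hard.

## If Not Modelling Abilities

Models satisfying P1 and P2 need not be convex in their own parameters. They become convex when each parameter is replaced by a distribution on its scale. This construction follows Bach (2019), and the cut formulation follows Ishikawa (2003) and Schlesinger and Flach (2006).

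**Theorem 3.** *Suppose P1 and P2 hold. For probability measures $\mu$ on $s(X)$ and $\nu$ on $t(W)$, let $\tilde L(\mu,\nu;y)$ be the least expectation of $\ell_y\circ F$ over couplings of $\mu$ and $\nu$. Then $\tilde L$ is a convex reformulation of $L$. For each $\epsilon\in(0,1)$, a solution within $\epsilon$ of $\operatorname{opt}(Y)$ is given by one minimum cut in a graph with $O(n/\epsilon^2)$ edges.*

For maximum likelihood and a smooth $F$ on a box with $F_s>0>F_t$, property P2 reads
$$
-\frac1F\le\frac{F_{st}}{|F_sF_t|}\le\frac1{1-F}.
$$
The Rasch model satisfies both inequalities strictly, so all its sufficiently small $C^2$ perturbations are tractable too.

One might hope to move the boundary by regularizing, or by integrating out the questions as EM does. For a prior $\pi$ on $X$ and the logarithmic loss, define
$$
\operatorname{opt}_\pi(Y)=\min_{\boldsymbol w}\ -\frac1n\sum_j\log\int_X\exp\Big(-\sum_{i:Y_{i,j}\ne\infty}L(x,w_i;Y_{i,j})\Big)\,d\pi(x).
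$$

**Theorem 4.** *Let $\pi$ have full support. If P1 and P2 hold for the logarithmic loss, then $\operatorname{opt}_\pi(Y)$ can be approximated to any fixed accuracy in polynomial time. Otherwise this is NP-hard for some fixed accuracy. For any loss, the hardness in Theorem 1 persists when a fixed bounded penalty for each question and each worker is added to the sum in (1).*

## Discussion

Our hardness results concern worst-case data. They are compatible with guarantees for data drawn from the model, such as those of Zhang et al. (2014). They show that some assumption on the data is unavoidable in any such guarantee of global optimality.

The classification covers binary responses with probabilities bounded away from 0 and 1. We do not treat larger response alphabets, and the constant $\epsilon$ in Theorem 1 is not explicit.

Our axioms also differ from those of Shah and Zhou. Their convex objective without spammers is not a proper loss of any model. Corollary 2 shows that this is no accident of their construction. Within our framework, a designer must give up at least one of three things: differences in ability, consistency of the objective, or efficient optimization on all data.

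## Appendix: Proofs

Identify $x$ and $x'$ when $P(x,\cdot)=P(x',\cdot)$, and give $X$ the metric $\max_w|P(x,w)-P(x',w)|$. Treat $W$ likewise. The new spaces are continuous images of the old ones, so they are compact with finitely many components. None of our statements is affected.

Write $L_y=L(\cdot,\cdot;y)$ and $G_r=rL_1+(1-r)L_0$. The letter $C$ denotes constants depending only on the model and the loss.

Two distinct points of a compact set $S\subset(0,1)$ are *adjacent* if no point of $S$ lies between them. We use two facts.

**(F1)** If $p,p'\in S$ are equal or adjacent, then $\arg\min_S g_r=\{p,p'\}$ for some $r$ between them. Indeed, choose $r$ between them with $g_r(p)=g_r(p')$ and use (2).

**(F2)** For $\eta>0$, any $p,p'\in S$ are joined by an *$\eta$-chain*. This is a monotone sequence in $S$ in which each step has length at most $\eta$ or joins adjacent points. At most $2|p-p'|/\eta+1$ steps are needed. To see this, always move towards $p'$, without passing it, to the farthest point within $\eta$, or to the next point if there is none. Any two consecutive steps cover more than $\eta$.

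### Proof of Theorem 1

Sufficiency of P1 and P2 is Theorem 3. For the remaining claims we compare a small instance with a doubled copy of itself. Doubling is the graph-cover idea (see Ruozzi 2015). Passing to two-element sets of minimizers follows Thapper and Živný (2016).

Let $\mathcal U$ consist of the finite nonnegative combinations of the functions $L_y(\cdot,w)$, and let $\mathcal V$ consist of those of the functions $L_y(x,\cdot)$. For $u\in\mathcal U$, $v\in\mathcal V$ and $r\in(0,1)$, put
$$
\begin{aligned}
E(x,w)&=u(x)+v(w)+G_r(x,w),\\
H(x,x',w,w')&=u(x)+u(x')+v(w)+v(w')\\
&\quad+r\,[L_1(x,w)+L_1(x',w')]+(1-r)\,[L_0(x,w')+L_0(x',w)].
\end{aligned}
$$
Call a product $X'\times W'$ of nonempty compact subsets *stable* if, for all $u,v,r$,
$$
H(x,x',w,w')\ge2\min_{X'\times W'}E\qquad\text{for all }x,x'\in X',\ w,w'\in W'.
$$
This notion is symmetric in questions and workers. Write
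$$
\Delta_y=L_y(x,w)+L_y(x',w')-L_y(x,w')-L_y(x',w).
$$
Stability has two immediate consequences.

**(S1)** If $(x,w)$ and $(x',w')$ both minimize $E$ on a stable product, then $\Delta_0,\Delta_1\le0$. Indeed, $H(x,x',w,w')=2\min E-(1-r)\Delta_0$ and $H(x,x',w',w)=2\min E-r\Delta_1$.

**(S2)** Stability is preserved when $X'$ is replaced by $\arg\min_{X'}u_0$ for $u_0\in\mathcal U$, and likewise for $W'$. Apply the definition to $u+Mu_0$ and let $M\to\infty$. By compactness, $\min(E+Mu_0)-M\min u_0$ tends to the minimum of $E$ on the smaller product.

We first show that stability of $X\times W$ implies P1 and P2. We then show that instability implies both impossibility claims.

**Lemma 5.** *Let $X'\times W$ be stable. If $P(\cdot,w)$ is constant on $X'$ for one worker $w$, then it is constant on $X'$ for every worker.*

*Proof.* Let $S=P(X'\times W)$, and let $\delta(w)$ be the diameter of $P(X',w)$. Take workers $w,w'$ with values $p\in P(X',w)$ and $p'\in P(X',w')$. Put $h=|p-p'|$, $\delta=\delta(w)$ and $\delta'=\delta(w')$. Let $[a,b]$ and $[a',b']$ be the convex hulls of $P(X',w)$ and $P(X',w')$.

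Choose $x,x'\in X'$ with $P(x,w)=b$ and $P(x',w)=a$. Take $r$ between $p$ and $p'$, and $u=v=0$. Since $\ell_1$ decreases and $\ell_0$ increases, stability gives
$$
r\,[\ell_1(b)+\ell_1(a')]+(1-r)\,[\ell_0(b')+\ell_0(a)]\ge2\min_S g_r.
$$
With $e=g_r(p)+g_r(p')-2\min_S g_r$, this rearranges to
$$
\int_a^p(1-r)\ell_0'+\int_p^b r|\ell_1'|\ \le\ \int_{a'}^{p'}r|\ell_1'|+\int_{p'}^{b'}(1-r)\ell_0'+e.
$$
By (2), every integrand lies between two positive constants. Its value at $z$ is also within $C|z-r|$ of $r(1-r)\omega(r)$. Hence
$$
\delta\le C(\delta'+e),\qquad \delta-\delta'\le C\,[(h+\delta)\delta+(h+\delta')\delta'+e].
$$
Always $e\le Ch^2$. By (F1), we can make $e=0$ when $p,p'$ are equal or adjacent. Substituting the first bound into the right side of the second, and using that all quantities are bounded, we obtain a constant $C_0>0$ with
$$
\delta\le\delta'+C_0\,[(h+\delta')\delta'+\bar e].\tag{3}
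$$
Here $\bar e=0$ for equal or adjacent values, and $\bar e=h^2$ otherwise.

Set $\rho=1/(5C_0)$ and suppose $\delta(w')=0$. If $p,p'$ are equal or adjacent, (3) gives $\delta(w)=0$.

If $0<h\le\rho$, fix $\eta\in(0,\rho)$. Take an $\eta$-chain from $p'$ to $p$ with at most $3\rho/\eta$ steps. Choose a worker attaining each of its points, starting with $w'$ and ending with $w$. As long as the current diameter is at most $\eta$, a step of length $h_m$ raises it by at most $C_0\eta(2h_m+\eta)$. These increments sum to at most $5C_0\rho\eta=\eta$. By induction $\delta(w)\le\eta$. Since $\eta$ is arbitrary, $\delta(w)=0$.

Any two points of $S$ are joined by a $\rho$-chain, so $\delta$ vanishes everywhere. ∎

**Lemma 6.** *If $X\times W$ is stable, then P1 and P2 hold.*

*Proof.* **Step 1: injectivity.** Fix $w_0$ and $p\in P(X,w_0)$. The level set $X'=\{x:P(x,w_0)=p\}$ is the set of minimizers of $G_p(\cdot,w_0)$. By (S2) and Lemma 5, every $P(\cdot,w)$ is constant on $X'$, so $X'$ is a single point. Thus each $P(\cdot,w)$ is injective, and hence a homeomorphism onto its image. By symmetry, so is each $P(x,\cdot)$.

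**Step 2: a sign rule.** For $x\ne x'$ and $w\ne w'$, now write
$$
a=P(x,w),\quad b=P(x',w),\quad a'=P(x,w'),\quad b'=P(x',w').
$$
We claim that if $\Delta_0,\Delta_1\le0$, then the nonzero numbers $b-a$, $b'-a'$, $a-a'$ and $b-b'$ all have the same sign.

The two hypotheses read
$$
\int_{a'}^{b'}z\,\omega(z)\,dz\le\int_a^b z\,\omega(z)\,dz,\qquad
\int_a^b(1-z)\,\omega(z)\,dz\le\int_{a'}^{b'}(1-z)\,\omega(z)\,dz.
$$
So $a<b$ if and only if $a'<b'$. Regrouping the same terms as integrals from $a'$ to $a$ and from $b'$ to $b$ shows that $a'<a$ if and only if $b'<b$.

If the claim fails, we may exchange $(x,w)$ with $(x',w')$ if necessary to get $a<b$, $a'<b'$, $a<a'$ and $b<b'$. The $\omega$-weighted mean of $[a',b']$ then exceeds that of $[a,b]$. For $r$ strictly between the two means,
$$
r\Delta_1+(1-r)\Delta_0=\int_{a'}^{b'}(z-r)\,\omega(z)\,dz-\int_a^b(z-r)\,\omega(z)\,dz>0,
$$
which is a contradiction.

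**Step 3: adjacent questions.** Suppose $P(x,w_0)<P(x',w_0)$ are adjacent in $P(X,w_0)$. We show that, for all workers $w,w'$,
$$
a>a'\quad\Longrightarrow\quad \Delta_0\le0,\quad \Delta_1\le0,\quad b>b'.\tag{4}
$$
By (F1), Step 1 and (S2), the product $\{x,x'\}\times W$ is stable. Using multiples of $L_0(\cdot,w_0)$ or $L_1(\cdot,w_0)$, we can give $u(x')-u(x)$ any real value.

First let $a>a'$ be adjacent in $P(x,W)$. Then $\{x,x'\}\times\{w,w'\}$ is stable, and $v(w')-v(w)$ can also be chosen freely. Choose $u,v$ so that $E(x,w)=E(x',w')$ and $E(x,w')=E(x',w)$. One of these two pairs minimizes $E$. By (S1), the inequalities $\Delta_0,\Delta_1\le0$ hold either as written or with $w,w'$ exchanged.

In both cases Step 2 shows that $P(x',\cdot)-P(x,\cdot)$ has the same sign at $w$ and $w'$. This function is also continuous and never zero. A sufficiently fine chain in $P(x,W)$ therefore shows that it is positive everywhere. Let $\kappa>0$ be its minimum. Since $a>a'$, Step 2 now excludes the exchanged case, so $\Delta_0,\Delta_1\le0$.

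Next let $0<a-a'<\kappa$, so that $a'<a<b'$. Choose $r\in(a,1)$ with $b'$ strictly between $b$ and $r$. There are $\alpha,\beta>0$ with $\alpha a'+r=(\alpha+1)a$ and $\beta b+r=(\beta+1)b'$. For $v=\alpha G_{a'}(x,\cdot)+\beta G_b(x',\cdot)$ we have
$$
\begin{aligned}
v+G_r(x,\cdot)&=(\alpha+1)G_a(x,\cdot)+\beta G_b(x',\cdot),\\
v+G_r(x',\cdot)&=\alpha G_{a'}(x,\cdot)+(\beta+1)G_{b'}(x',\cdot).
\end{aligned}
$$
By Axiom 2, the first function is minimized at $w$ and the second at $w'$. Choose $u$ so that $E(x,w)=E(x',w')$. Then (S1) gives $\Delta_0,\Delta_1\le0$.

For general $a>a'$, add these inequalities along a $(\kappa/2)$-chain in $P(x,W)$. Step 2 then gives $b>b'$, which proves (4). The symmetric statement holds for adjacent workers.

**Step 4: property P1.** Fix $w\ne w'$. The function $P(\cdot,w)-P(\cdot,w')$ is continuous and never zero. By (4), it has the same sign at adjacent questions. A sufficiently fine chain in $P(X,w)$ shows that its sign is constant. So all questions order the workers identically, and by symmetry all workers order the questions identically. This is P1, with $s=P(\cdot,w_0)$ and $t=-P(x_0,\cdot)$.

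**Step 5: property P2.** Identify $X$ and $W$ with their scales, which are finite unions of closed intervals, possibly degenerate. For $x\le x'$ and $w\le w'$, regard $\Delta_y$ as an additive function of the rectangle $[x,x']\times[w,w']$. By Step 3, it is nonpositive if either side joins adjacent points. After splitting at the endpoints of components, it remains to treat rectangles contained in $X\times W$.

Call a rectangle *balanced* if $P(x,w)=P(x',w')$. Applying (S1) with $u=v=0$ and $r$ equal to this value gives $\Delta_y\le0$ on balanced rectangles.

Suppose a rectangle contained in $X\times W$ has $\Delta_y>0$. Among its subrectangles that maximize $\Delta_y$, choose one of least perimeter, say $[x,x']\times[w,w']$. It is nondegenerate and not balanced. There are two cases.

- If $P(x',w')>P(x,w)$, the intermediate value theorem gives $x''\in(x,x')$ with $P(x'',w')=P(x,w)$.
- If $P(x',w')<P(x,w)$, it gives $w''\in(w,w')$ with $P(x',w'')=P(x,w)$.

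Either way we can cut off a balanced rectangle. What remains has smaller perimeter and no smaller $\Delta_y$, a contradiction. ∎

We now turn to unstable models. A *weighted instance* is a finite nonnegative combination of terms $L_y(\cdot,\cdot)$, in which each argument is a variable or a constant from $X$ or $W$. The next two lemmas convert weighted instances into response matrices. The first adapts the standard removal of constants on finite domains (Huber, Krokhin, and Powell 2014).

**Lemma 7.** *Fix finitely many constants and $\tau>0$. There is a weighted instance $\Psi$ without constants, containing an "anchor" variable for each given constant, with two properties.*

*(a) Some minimizer of $\Psi$ sets every anchor to its constant.*

*(b) Let $I$ have total weight at most 1 and use only these constants. Let $I'$ be obtained by replacing them with their anchors. Then*
$$
\min I-\tau\le\min(I'+\Psi)-\min\Psi\le\min I.
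$$

*Proof.* Enumerate dense sets $\{x_k\}\subset X$ and $\{w_l\}\subset W$, finite or countable, beginning with the constants. Put
$$
\Psi_N(\xi,\zeta)=\sum_{k,l\le N}G_{P(x_k,w_l)}(\xi_k,\zeta_l).
$$
Each term is minimized exactly when $P(\xi_k,\zeta_l)=P(x_k,w_l)$. Call a pair of bijections $f:X\to X$ and $f':W\to W$ a *symmetry* if $P(f(x),f'(w))=P(x,w)$ for all $x,w$.

Fix $\eta>0$. We claim that for some large $N$, every assignment with $\Psi_N\le\min\Psi_N+1/N$ places the anchors within $\eta$ of the images of their constants under one symmetry.

Otherwise, a diagonal subsequence of counterexamples converges to points with $P(\xi_k,\zeta_l)=P(x_k,w_l)$ for all $k,l$. Set $f(x_k)=\xi_k$. For any other $x$, let $f(x)$ be a limit point of $\xi_k$ along a sequence with $x_k\to x$. Define $f'$ likewise. By continuity $(f,f')$ preserves $P$, so neither map decreases distances. A self-map of a compact metric space that does not decrease distances is a surjective isometry (Burago, Burago, and Ivanov 2001, Theorems 1.6.14 and 1.6.15). Thus $(f,f')$ is a symmetry, contradicting the choice of counterexamples.

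Take $\Psi=2N\max|L|\cdot\Psi_N$. Part (a) and the upper bound in (b) follow by setting $\xi_k=x_k$ and $\zeta_l=w_l$. For the lower bound, an assignment with $\Psi_N>\min\Psi_N+1/N$ costs at least $\min\Psi+\min I$. For any other assignment, moving the anchors to the images of their constants changes $I'$ by at most $C\eta$. The inverse symmetry then yields an assignment for $I$. Choose $\eta$ with $C\eta\le\tau$. ∎

**Lemma 8.** *Fix $\tau>0$ and $D\ge1$. Consider a list of $n$ responses in which a worker may answer a question repeatedly. In polynomial time one can construct a response matrix whose optimum is within $\tau$ of the least average loss of the list. Each of its rows and columns has at least $D$ responses.*

*Proof.* Take a prime $q\ge\max(n,D)$, and number the responses by distinct elements $c\in\mathbb F_q$. Replace each question by copies indexed by $a\in\mathbb F_q^2$, and each worker by copies indexed by $b\in\mathbb F_q^2$. Place response $c$ on the $q^3$ pairs of copies satisfying $a_1b_1+a_2+b_2=c$. No pair receives two responses, and each copy has at least $q$. Giving all copies the original parameter preserves the average loss.

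For the converse, let $B$ be the incidence matrix of one response. The $(a,a')$ entry of $BB^T$ is $q$ if $a=a'$, is 1 if $a_1\ne a_1'$, and is 0 otherwise. So $B$ has singular value $q$ on the constant vectors, and its other singular values are at most $\sqrt q$. Hence the fraction of its pairs lying between two sets of densities $\alpha,\beta$ is within $q^{-1/2}$ of $\alpha\beta$.

Partition $X$ and $W$ into at most $T$ cells each, so that each $L_y$ varies by at most $\tau/4$ on products of cells. Take any assignment to the copies, and select one copy of every variable uniformly and independently. The expected average loss of the list is then within $\tau/2+T^2q^{-1/2}\max|L|$ of the average loss of the matrix. A large enough prime $q=O(n)$ completes the proof. ∎

**Instability rules out convex reformulations.** Suppose $\min H<2\min E$ for some $u,v,r$. The function $E$ is a weighted instance. Apply Lemma 7, rescaled by its total weight, to obtain an instance $J=E'+\Psi$ without constants such that
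$$
2\min J>2\min\Psi+\min H.
$$
Double $J$ by taking two layers of all its variables. Copy every term within each layer, except the term $(1-r)L_0(x,w)$, whose two copies cross between the layers. By Lemma 7(a), the double has an assignment of value $2\min\Psi+\min H$. Its least average loss is therefore strictly below that of $J$.

The strict inequality survives rounding the weights to nearby rationals, which we scale to integers. Apply Lemma 8 to $J$, with $\tau$ smaller than the gap, to obtain $Y$. Double $Y$ by crossing the copies of the same responses. This gives a response matrix $Y'$, and copying the assignment above shows that $\operatorname{opt}(Y')<\operatorname{opt}(Y)$.

For a convex objective, averaging the two layers of an assignment for $Y'$ gives an assignment for $Y$ with no larger average loss. So no convex reformulation exists.

**Instability yields a Boolean variable.** A *gadget* on $X^m$ is obtained from a weighted instance by adding a real number and minimizing over all but $m$ question variables. Gadgets are continuous, and they are closed under nonnegative combinations. Give $X^m$ the maximum metric.

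A nonempty compact $K\subset X^m$ is *selectable* if, for every $\eta>0$, some gadget $U_\eta\ge0$ is at most $\eta$ on $K$ and at least $1/\eta$ at distance $\eta$ or more from $K$.

The set $X^m$ is selectable. Projections of selectable sets are selectable, by minimizing out coordinates. So is the intersection of a decreasing sequence of selectable sets, because the sequence eventually lies within $\eta/2$ of it.

If $K$ is selectable and $f$ is a gadget, then $K'=\arg\min_K f$ is selectable too. To see this, normalize $\min_K f=0$. Choose $M>0$ so that $Mf\ge1/\eta$ on the points of $K$ at distance at least $\eta/2$ from $K'$. Then choose $\eta'\le\eta/2$ so small that $Mf$ varies by at most $\eta/2$ over distance $\eta'$, and $1/\eta'\ge1/\eta+M\max|f|$. The gadget $Mf+\eta/2+U_{\eta'}$ has the required properties.

Each choice of $u,v,r$ defines a symmetric gadget $\phi(x,x')=\min_{w,w'}H(x,x',w,w')$, which satisfies $\phi(x,x)=2\min_wE(x,w)$. So $X'\times W$ is stable exactly when every such $\phi$ attains its minimum over $X'\times X'$ on the diagonal.

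**Lemma 9.** *If $X\times W$ is not stable, there is a selectable pair $\{x^0,x^1\}\subset X$ such that $\{x^0,x^1\}\times W$ is not stable.*

*Proof.* Take $\phi$ whose set of minimizers misses the diagonal, and a dense sequence $(w_l)$ in $W$. Starting from $\arg\min\phi$, successively minimize $L_y(x,w_l)+L_y(x',w_l)$ for all $y$ and $l$. The intersection $K$ is nonempty, symmetric and selectable, and all these sums are constant on it.

By (2), $\ell_1$ is a strictly convex function of $\ell_0$. The two sums $\ell_y(p)+\ell_y(p')$ therefore determine the unordered pair $\{p,p'\}$. Hence the pair
$$
D_l=\{P(x,w_l),P(x',w_l)\}
$$
is the same for all $(x,x')\in K$. Since $K$ misses the diagonal, some $D_{l_0}$ has two distinct values. The projection of $K$ thus splits into two nonempty compact classes according to $P(\cdot,w_{l_0})$.

For $l=1,2,\dots$, replace each class by the minimizers of $L_0(\cdot,w_l)$ within that class. The union stays selectable, because adding a nonnegative multiple of $L_0(\cdot,w_{l_0})$ or $L_1(\cdot,w_{l_0})$ equalizes the two minima. In the limit every $P(\cdot,w_l)$ is constant on each class. The classes are then single points $x^0,x^1$, and $\{x^0,x^1\}$ is selectable.

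Suppose $\{x^0,x^1\}\times W$ were stable. The worker $w_{l_0}$ distinguishes the two points, so by Lemma 5 every worker does. Choose $x'$ with $(x^0,x')\in K$. For each $l$, the value $P(x^1,w_l)$ lies in $D_l$ and differs from $P(x^0,w_l)$, so it equals $P(x',w_l)$. Thus $x'=x^1$. Then $\phi(x^0,x^1)$ is below every diagonal value of $\phi$, contradicting stability. ∎

**Instability implies hardness.** We finish with the usual reduction from Max-Cut (compare Cohen et al. 2006). For a graph $\Gamma$ with $m$ edges, let $\mu(\Gamma)$ be the least fraction of edges left uncut by a bipartition. For some $\epsilon_0>0$, approximating $\mu(\Gamma)$ to within $\epsilon_0$ is NP-hard (Papadimitriou and Yannakakis 1991; Arora et al. 1998). Put $\tau=\epsilon_0/8$.

Lemma 9 provides a symmetric gadget whose value at $(x^0,x^1)$ is below its values at $(x^0,x^0)$ and $(x^1,x^1)$. Add $u(x)+u(x')$, with $u\in\mathcal U$ chosen to equalize the last two values. After scaling and shifting, we have a gadget $\psi$ that equals $\mathbb 1\{x=x'\}$ on $\{x^0,x^1\}^2$.

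Let $U_\eta$ select the pair, and form
$$
I_\Gamma=\sum_{\{j,k\}\text{ edge of }\Gamma}\big[\psi(x_j,x_k)+U_\eta(x_j)+U_\eta(x_k)\big],
$$
using fresh internal variables for each edge. An optimal cut gives $\min I_\Gamma\le(\mu(\Gamma)+2\eta)m$. Conversely, round each $x_j$ to the nearer of $x^0,x^1$. For small $\eta$, each bracket is at least the indicator that its edge is uncut, minus $\tau$. This follows from continuity of $\psi$ if both endpoints are within $\eta$ of the pair, and from $U_\eta\ge1/\eta$ otherwise. So a fixed $\eta$ gives $|\min I_\Gamma/m-\mu(\Gamma)|\le\tau$ for all $\Gamma$.

The total weight of $I_\Gamma$ is a fixed multiple of $m$, and its constants form a fixed finite set. We convert it in three steps.

1. Remove the constants by Lemma 7, adding a fixed multiple of $\Psi$ for each edge, always on the same variables.
2. Round the finitely many per-edge weights to rationals, and clear denominators.
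3. Apply Lemma 8.

Choose each accuracy after the preceding ones, so that each step adds an error of at most $\tau m$ in the units of $I_\Gamma$. In polynomial time we obtain a response matrix $Y$ with
$$
|c_1\operatorname{opt}(Y)-c_0-\mu(\Gamma)|\le4\tau,
$$
where $c_1>0$ and $c_0$ do not depend on $\Gamma$. Replacing them by fixed nearby rationals costs at most another $\tau$. Hence approximating $\operatorname{opt}(Y)$ to within $\tau/c_1$ is NP-hard.

If P1 and P2 do not both hold, Lemma 6 shows that $X\times W$ is not stable. Both impossibility claims follow. ∎

### Proof of Corollary 2

Under P1, the function $P(\cdot,w)-P(\cdot,w')$ is everywhere zero, everywhere positive or everywhere negative. This excludes (a). Under P1, a spammer forces $s$ to be constant, so that every worker is a spammer. This excludes (b). In either case Theorem 1 applies. ∎

### Proof of Theorem 3

Put $f_y=\ell_y\circ F$. It is continuous, because $P$ is continuous and $X\times W$ is compact. A mixture of couplings is a coupling of the mixtures, so $\tilde L$ is jointly convex. Point masses show that its optimum is at most $\operatorname{opt}(Y)$.

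For a continuous cost satisfying the inequality in P2, an optimal coupling is obtained by evaluating both quantile functions at one uniform random number (Cambanis, Simons, and Stout 1976). Use the same random number for all questions and workers. The lifted objective is then the expectation of the original objective at a random assignment, so it is at least $\operatorname{opt}(Y)$.

For the algorithm, P2 says that $f_y(s',t)-f_y(s,t)$ is monotone in $t$. Its absolute value is therefore largest at an extreme value of $t$. It is thus at most $C|\lambda(s')-\lambda(s)|$, where $\lambda(s)=F(s,t_{\min})+F(s,t_{\max})\in[0,2]$. The same argument applies to the other scale. So there are grids $s_0<s_1<\cdots$ and $t_0<t_1<\cdots$, of $O(1/\epsilon)$ points each, such that rounding to them changes $f_y$ by at most $\epsilon/2$.

Encode a grid point by the bits $\xi_k=\mathbb 1\{s\ge s_k\}$ and $\zeta_l=\mathbb 1\{t\ge t_l\}$ for $k,l\ge1$. Telescoping gives
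$$
f_y(s,t)=(\text{an affine function of }\xi,\zeta)+\sum_{k,l}c^y_{kl}\,\xi_k(1-\zeta_l),
$$
where, by P2,
$$
c^y_{kl}=f_y(s_{k-1},t_l)+f_y(s_k,t_{l-1})-f_y(s_{k-1},t_{l-1})-f_y(s_k,t_l)\ge0.
$$
Each quadratic term is a directed edge of a cut problem. Linear terms are edges from the source or to the sink. Edges of infinite capacity enforce $\xi_{k+1}\le\xi_k$ and $\zeta_{l+1}\le\zeta_l$. Summing over the responses gives $O(n/\epsilon^2)$ edges. For fixed $\epsilon$ the coefficients form a fixed table. They can be rounded to rationals of the same sign while changing each $f_y$ by at most $\epsilon/4$. ∎

### Proof of Theorem 4

Suppose P1 and P2 hold. Use the grids and rounded costs from the previous proof. Push $\pi$ to the grid and approximate its positive masses by rationals with small relative error. These changes alter $\operatorname{opt}_\pi$ by $O(\epsilon)$.

The integrand for each question is log-supermodular in the question's scale and its workers' scales jointly. Summing out a coordinate of a product of chains preserves log-supermodularity (Karlin and Rinott 1980). The marginal objective is therefore submodular on a product of finite chains, and its values are computable to any precision in polynomial time. Such a function can be minimized to any fixed accuracy in polynomial time (Grötschel, Lovász, and Schrijver 1988; Bach 2019).

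For hardness, Lemma 8 lets us assume that every question and worker has at least $D$ responses, for any fixed $D$. This does not change $c_1$. Bounded penalties then alter the optimum by $O(1/D)$.

For the marginal likelihood, fix $\tau>0$ and choose a radius within which each $L_y(\cdot,w)$ changes by at most $\tau$. By compactness and full support, every ball of this radius has prior mass at least some $\kappa>0$. Bound each integral above by its largest integrand, and below by integrating over a ball around the maximizer. This gives
$$
\operatorname{opt}(Y)\le\operatorname{opt}_\pi(Y)\le\operatorname{opt}(Y)+\tau+\frac{\log(1/\kappa)}{D}.
$$
Taking $\tau$ small and then $D$ large transfers the hardness of Theorem 1 to both problems. ∎
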